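# Error Bounds for Parallel Simulated Annealing without Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durand and White showed that errors of size δ in the cost calculations of simulated annealing change each equilibrium probability by a factor of at most $e^{2d\delta/T}$, where $d$ is the diameter of the state space. Their proof requires the perturbed algorithm to satisfy detailed balance. We prove a two-sided bound that does not. For any finite Metropolis algorithm with symmetric moves and any set of states $A$, the equilibrium value of $\sqrt{\ln(1/P(A))}$ changes by at most $(\delta/T)e^{\delta/T}\sqrt{\tau/8}$, where τ is the log-Sobolev time of the error-free algorithm. The constant 8 is optimal. With moves timed by a Poisson clock, the bound extends to finite time, cooling schedules and history-dependent errors. For maximum cut on graphs of degree at most $D\ge3$, we locate the temperature at which a diameter bound ceases to exist. Above $T_c=1/\ln\frac{D}{D-2}$, the factor is $e^{O(d\delta/T)}$. At every rational temperature below $T_c$, there are $N$-vertex graphs on which suitably chosen errors of size $\exp(-N^{c})$ make the equilibrium distribution almost disjoint from the Boltzmann distribution.

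**Keywords:** Parallel simulated annealing; Metropolis algorithm; detailed balance; log-Sobolev inequality; uniqueness threshold.

Parallel simulated annealing (PSA) gains speed over serial simulated annealing (SA) by letting processors evaluate moves against stale copies of the state. The price is an error in each computed change in energy. The main theorem of Durand and White [11, Theorem 2] states that if these errors never exceed δ, then the perturbed equilibrium distribution, $P'$, and the Boltzmann distribution, $P$, satisfy

$$e^{-2d\delta/T}P(s)\le P'(s)\le e^{2d\delta/T}P(s)\qquad\text{for every state } s. \tag{1}$$

This bound controls the relative error at every state, however rare. Its proof, however, balances the perturbed flow across each individual move [11, Equation 10]. That is an additional hypothesis, because bounded errors can drive a net current around a cycle of states. Durand and White also name two limitations of their analysis: it does not cover cooling in finite time, and it charges the worst error to every move.

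In this paper we determine what can replace Equation 1. When the perturbed algorithm does satisfy detailed balance, a short argument gives the exact worst case and halves the exponent. Our main theorem then drops detailed balance, equilibrium and the Markov property, and requires the errors to be small only on average. It is stated in terms of the log-Sobolev time of the error-free algorithm, which can be large at low temperature. We show that such a loss is unavoidable. For maximum cut on graphs of bounded degree, Equation 1 holds up to a constant in the exponent at all temperatures above the tree uniqueness threshold. At every rational temperature below it, Equation 1 fails even if $2d$ is replaced by any polynomial in $d$.

Section 1 fixes the notation for serial annealing. Section 2 surveys earlier analyses of error. Section 3 introduces the model, proves the bounds and the threshold, and discusses their limitations.

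## 1 The Serial Algorithm

Let $S$ be a finite state space with energy function $E$. From state $s$, a different state $u$ is proposed with probability $q_{su}=q_{us}$. States with $q_{su}>0$ are *adjacent*. We assume that the resulting graph is connected, and write $\lambda(s,u)$ for its distance and $d$ for its diameter. Put $\beta=1/T$, $\Delta E_{su}=E(u)-E(s)$ and $a(z)=\min(1,e^{-z})$. The Metropolis algorithm moves from $s$ to $u$ with probability

$$K_{su}=q_{su}\,a(\beta\Delta E_{su}).$$

The Boltzmann distribution, $P(s)\propto e^{-\beta E(s)}$, satisfies *detailed balance*: the flow $c_{su}=P(s)K_{su}$ is symmetric in $s$ and $u$. Averages under $P$ are written $\langle\cdot\rangle$. For a function $F$ on $S$, let $\Lambda_F$ be the largest change in $F$ caused by one move.

The *log-Sobolev time* is the least τ such that, for all positive functions $g$,

$$\operatorname{Ent}(g^2)\le\tau\,\mathcal E(g),\qquad \mathcal E(g)=\sum_{\{s,u\}}c_{su}\,(g(s)-g(u))^2, \tag{2}$$

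where $\operatorname{Ent}(g)=\langle g\ln g\rangle-\langle g\rangle\ln\langle g\rangle$ and the sum is over unordered adjacent pairs. It is always finite, and is at most a constant times $\ln(1/\min_sP(s))$ divided by the spectral gap [10].

We need one standard consequence of Equation 2, due to Herbst and to Bobkov and Götze [1]. For every distribution ν on $S$,

$$|\langle F\rangle_\nu-\langle F\rangle|\le\Lambda_F\sqrt{\tau\,\mathrm{KL}(\nu)/2},\qquad \mathrm{KL}(\nu)=\sum_s\nu(s)\ln\frac{\nu(s)}{P(s)}. \tag{3}$$

To check the constant, use $(e^{z/2}-e^{z'/2})^2\le(z-z')^2(e^z+e^{z'})/8$ to obtain $\mathcal E(e^{pF/2})\le p^2\Lambda_F^2\langle e^{pF}\rangle/8$. By Equation 2, the derivative of $p^{-1}\ln\langle e^{pF}\rangle$ is then at most $\tau\Lambda_F^2/8$. The entropy inequality gives $\langle F\rangle_\nu-\langle F\rangle\le \mathrm{KL}(\nu)/p+p\tau\Lambda_F^2/8$ for $p>0$. Optimizing over $p$, for $F$ and for $-F$, yields Equation 3.

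Our running example is the partitioning problem *maximum cut*. A state assigns a spin $s_v=\pm1$ to each of the $N$ vertices of a graph of maximum degree at most $D$. The energy is the number of edges whose ends have equal spins, and a move flips a uniformly chosen vertex. Thus $d=N$ and $\Lambda_E\le D$. If the graph has no edges, then $\tau=N$ [10, 13]. In general, $P$ is an antiferromagnetic Ising model. For $D\ge3$, its uniqueness threshold on the infinite $D$-regular tree is

$$T_c=1\Big/\ln\frac{D}{D-2}.$$

## 2 Annealing with Inexact Cost Calculations

Several bounds on the relative error at each state are known. A recent diameter bound of Cornelissen, Apers and Gribling [7, Theorem 6.9] assumes, like Equation 1, that both chains are reversible. O'Cinneide [20] needs no reversibility, but his exponent is proportional to the number of states. The heat bounds of Maes and Netočný [16] allow the number of states to be replaced by the length of the longest self-avoiding path. For maximum cut, both quantities are of order $2^N$. Thiede, Van Koten and Weare [23] give sharp bounds in terms of hitting probabilities between pairs of states, which must then be estimated for the problem at hand.

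Owen and Horowitz [21] show that sensitivity of order $2^N$ can occur on the hypercube. Their construction chooses rates on widely separated time scales, so it does not settle what happens for a local cost function at a fixed temperature.

A second line of work measures error in an averaged sense. Examples are the $L^2$ bounds of Negrea and Rosenthal [19], the bounds of Lin, Smith and Zhao under spatial mixing [15], and the analyses of asynchronous Gibbs sampling in [8, 9]. These do not aim at the relative error of exponentially rare states, which is the subject of Equation 1.

Our upper bound adapts the hypercontractivity argument of Gross [13] and its reverse form [18]. Holley and Stroock [14] applied Sobolev inequalities to error-free annealing. The closest analogues that we know concern diffusions. Vempala and Wibisono [24] and Chewi *et al.* [6] control Rényi divergences for discretized Langevin dynamics. Bogachev, Kosov and Shaposhnikov [2] prove high integrability of the stationary density under a perturbed drift. Here we need an estimate for jump processes that holds uniformly over all positive and negative moments.

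Our lower bound combines the phase gadgets introduced by Sly [22], in the form given by Cai *et al.* [3], with the long paths of satisfying assignments found by Gopalan *et al.* [12].

## 3 Impact of Error without Detailed Balance

We first describe the errors that are allowed and treat the reversible case. We then prove the general bound, and apply it to maximum cut above $T_c$. Finally, we construct the examples below $T_c$.

### 3.1 Errors and Transition Probabilities

Accept/reject decisions take place at the ticks of a Poisson clock of rate one. At a tick in state $s$, the move to $u$ is considered with probability $q_{su}$, regardless of the past. It is accepted with probability $a(\beta(\Delta E_{su}+\xi))$. The error ξ may depend on the move, on the whole history and on further randomness. In particular, it may come from an out-of-date copy of the state. The inverse temperature follows a deterministic schedule $\beta(t)\ge0$.

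Let $P'_t$ be the distribution of the state at time $t$. Let $K'_{su}(t)$ be $q_{su}$ times the conditional probability of acceptance, given that the move from $s$ to $u$ is considered at time $t$. This is the averaging used in [11, Equation 6]. Although the process need not be Markov, counting the expected jumps into and out of $s$ shows that $P'_t$ is Lipschitz in $t$ and that, for almost every $t$,

$$\frac{d}{dt}P'_t(s)=\sum_u\big(P'_t(u)K'_{us}-P'_t(s)K'_{su}\big). \tag{4}$$

An *equilibrium* is a constant solution $P'$ of Equation 4, with β and $K'$ constant. Equivalently, it is the stationary distribution of the discrete-time chain with these move probabilities, so the clock plays no role at equilibrium.

Write $r_{su}=K'_{su}/K_{su}$. For $\epsilon>0$, we call the algorithm *ε-accurate* if, at all times and for all adjacent states,

$$e^{-\epsilon}\le r_{su}\le e^{\epsilon}\qquad\text{and}\qquad e^{-\epsilon}\le r_{su}/r_{us}\le e^{\epsilon}. \tag{5}$$

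**Lemma 1** *The algorithm is ε-accurate if either (i) $\beta|\xi|\le\epsilon$ always, or (ii) the conditional mean of $e^{\beta|\xi|}$, given the time, the current state and the move, is always at most $e^{\epsilon/2}$.*

**Proof:** The ratio $a(z+\zeta)/a(z)$ lies between $e^{-|\zeta|}$ and $e^{|\zeta|}$. In case (ii), this and Jensen's inequality give $e^{-\epsilon/2}\le r_{su}\le e^{\epsilon/2}$, which implies Equation 5.

In case (i), the same observation gives the first condition. For the second, put $z=\beta\Delta E_{su}$. Since $a$ is nonincreasing and $a(z)/a(-z)=e^{-z}$,

$$\frac{K'_{su}}{K'_{us}}\le\frac{a(z-\epsilon)}{a(-z+\epsilon)}=e^{\epsilon}\frac{K_{su}}{K_{us}}.$$

Exchanging $s$ and $u$ gives the lower bound. □

Case (i) is the setting of Equation 1, with $\epsilon=\delta/T$. Case (ii) is an average-case condition. If an error of size at most δ occurs with conditional probability at most η, and otherwise there is no error, then we may take $\epsilon=2\eta(e^{\delta/T}-1)$.

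### 3.2 Errors that Preserve Detailed Balance

The second condition in Equation 5 already removes the factor 2 from Equation 1.

**Theorem 1** *Let $P'$ be an equilibrium of an ε-accurate algorithm at temperature $T$, and suppose that $P'(s)K'_{su}=P'(u)K'_{us}$ for all $s,u$. Then*

$$e^{-d\epsilon}\le\frac1{\langle e^{\epsilon\lambda(s,\cdot)}\rangle}\le\frac{P'(s)}{P(s)}\le\frac1{\langle e^{-\epsilon\lambda(s,\cdot)}\rangle}\le e^{d\epsilon}.$$

*For every problem and every $s$, each of the two inner bounds is attained by errors of size at most $\epsilon T$.*

**Proof:** Let $f=P'/P$. For adjacent states, $f(u)/f(s)=r_{su}/r_{us}$. Hence $f(u)/f(s)$ lies between $e^{-\epsilon\lambda(s,u)}$ and $e^{\epsilon\lambda(s,u)}$ for all $u$. Averaging over $u$ and using $\langle f\rangle=1$ gives the bounds. They are attained by the exact Metropolis algorithms for the energies $E\mp\epsilon T\lambda(s,\cdot)$. □

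### 3.3 Bounds on the Probability of a Set of States

Without detailed balance, $\ln(P'/P)$ may change by much more than ε across a move. The next lemma will show that its moments nevertheless behave almost as if it did not. It is essential that the constants do not depend on the exponent $p$.

**Lemma 2** *Let $x\ge y>0$ and $p\ne0$, and let $r$, $r'$ and $r/r'$ lie in $[e^{-\epsilon},e^\epsilon]$. Put*

$$I=\int_y^xv^{p-2}\,dv,\qquad G=\frac4{p^2}\big(x^{p/2}-y^{p/2}\big)^2,\qquad V=\frac{x^p+y^p}2.$$

*Then $(rx-r'y)\,I\ge\frac12\big(e^{-\epsilon}G-e^{\epsilon}\epsilon^2V\big)$.*

**Proof:** Let $z=\ln(x/y)$. Convexity of $\zeta\mapsto e^{p\zeta}$ gives $\int_y^xv^{p-1}dv\le zV$. Since $G=(\int_y^xv^{p/2-1}dv)^2$, two applications of the Cauchy–Schwarz inequality, and the bound $y\le v$, give

$$G\le(x-y)I,\qquad G\le z^2V,\qquad yI\le zV.$$

In the *first case*, $z\ge\epsilon$. Here $rx-r'y\ge r(x-e^\epsilon y)\ge e^{-\epsilon}(x-e^\epsilon y)$. By convexity, $e^\epsilon-1\le(\epsilon/z)(e^z-1)$, so

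$$x-e^\epsilon y\ge(x-y)(1-\epsilon/z)\ge\tfrac12(x-y)(1-\epsilon^2/z^2).$$

Therefore $(rx-r'y)I\ge\frac12e^{-\epsilon}G(1-\epsilon^2/z^2)\ge\frac12e^{-\epsilon}(G-\epsilon^2V)$, which suffices.

In the *second case*, $z<\epsilon$. Here $rx-r'y\ge r'(e^{-\epsilon}x-y)\ge x-e^\epsilon y\ge-ye^\epsilon(\epsilon-z)$. Therefore

$$(rx-r'y)I\ge-e^\epsilon(\epsilon-z)zV\ge\tfrac12e^\epsilon(z^2-\epsilon^2)V\ge\tfrac12e^\epsilon(G-\epsilon^2V),$$

which again suffices. □

**Theorem 2** *Consider an ε-accurate algorithm whose schedule is Lipschitz, with $|d\beta/dt|\le\rho$. Let $P_t$ be the Boltzmann distribution at time $t$, and suppose that Equation 2 holds with constant τ at every temperature used. Suppose that $P'_0$ is positive, and let χ be the difference between the largest and smallest values of $\ln(P'_0/P_0)$. Then, for every time $t$ and every nonempty $A\subseteq S$,*

$$\left|\sqrt{\ln\frac1{P'_t(A)}}-\sqrt{\ln\frac1{P_t(A)}}\right|\le w_t, \tag{6}$$

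*where*

$$w_t^2=\frac\tau8\,e^{2\epsilon}\,(\epsilon+\rho\tau\Lambda_E)^2+\frac{\chi^2}8\exp\!\Big(-\frac{e^{-\epsilon}t}\tau\Big).$$

**Proof:** We bound all moments of $f=P'_t/P_t$, which is positive because $P'_t\ge e^{-t}P'_0$. Averages are taken under $P_t$. Define

$$\Psi(t,p)=\frac1p\ln\langle f^p\rangle,\qquad Y=\frac{\partial\Psi}{\partial p}=\frac{\operatorname{Ent}(f^p)}{p^2\langle f^p\rangle}\ge0.$$

The function Ψ extends smoothly to $p=0$, and it depends smoothly on $P'_t$ and $\beta(t)$. Let ν be the distribution $f^pP_t/\langle f^p\rangle$, so that $\mathrm{KL}(\nu)=p^2Y$.

Take $p\ne0,1$. We differentiate $\langle f^p\rangle=\sum_sP_t(s)^{1-p}P'_t(s)^p$, using Equation 4 and the identity $\partial_t\ln P_t=-\dot\beta\,(E-\langle E\rangle)$. The result is

$$\frac1{p-1}\frac{\partial\Psi}{\partial t}=-\frac{\Sigma}{\langle f^p\rangle}+\frac{\dot\beta}{p}\big(\langle E\rangle_\nu-\langle E\rangle\big), \tag{7}$$

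where

$$\Sigma=\sum_{\{s,u\}}c_{su}\big(r_{su}f(s)-r_{us}f(u)\big)\int_{f(u)}^{f(s)}v^{p-2}\,dv .$$

Each summand is symmetric in $s$ and $u$, so Lemma 2 applies to it. Set

$$\alpha=\frac{2e^{-\epsilon}}\tau,\qquad \omega_1=\epsilon e^\epsilon\sqrt{\tau/8},\qquad \omega_2=\rho\tau\Lambda_Ee^\epsilon\sqrt{\tau/8},\qquad \omega=\omega_1+\omega_2.$$

Since $\sum_uc_{su}\le P_t(s)$, Lemma 2 and Equation 2 give

$$\Sigma\ge\frac{2e^{-\epsilon}}{p^2}\mathcal E(f^{p/2})-\frac{e^\epsilon\epsilon^2}4\langle f^p\rangle\ge\alpha\,(Y-\omega_1^2)\,\langle f^p\rangle.$$

By Equation 3, the last term of Equation 7 is at most $\rho\Lambda_E\sqrt{\tau Y/2}=\alpha\omega_2\sqrt Y$. Now use $\sqrt Y\le Y/(2\omega)+\omega/2$ and $\omega_1^2\le\omega(\omega-\omega_2)$ to obtain

$$\frac1{p-1}\frac{\partial\Psi}{\partial t}\le-\alpha\big(Y-\omega_1^2-\omega_2\sqrt Y\big)\le-\alpha'(Y-\omega^2), \tag{8}$$

where $\alpha'=\alpha\,(1-\omega_2/(2\omega))\ge e^{-\epsilon}/\tau$.

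Next let the exponent vary with time. Fix $p_0\neq1$ and put $p(t)=1+(p_0-1)e^{\alpha't}$. This curve never meets 1 and meets 0 at most once. By the chain rule and Equation 8, the terms in $Y$ cancel, and for almost every $t$,

$$\frac{d}{dt}\,\frac{\Psi(t,p(t))}{p_0-1}\le\alpha'\omega^2e^{\alpha't}. \tag{9}$$

At time zero, the second derivative in $p$ of $\psi(p)=\ln\langle f^p\rangle$ is a variance of $\ln f$, and so is at most $\chi^2/4$. Hence $Y=p^{-2}\int_0^pv\,\psi''(v)\,dv\le\chi^2/8$. Since $\Psi(0,1)=0$, it follows that $\Psi(0,p_0)/(p_0-1)\le\chi^2/8$. We integrate Equation 9 and divide by $e^{\alpha't}$. Every $p\ne1$ equals $p(t)$ for some $p_0$, so

$$\frac{\Psi(t,p)}{p-1}\le\omega^2+\frac{\chi^2}8e^{-\alpha't}\le w_t^2\qquad\text{for all real }p\ne1. \tag{10}$$

Finally, write $L=\ln(1/P_t(A))$ and $L'=\ln(1/P'_t(A))$. We may assume $A\ne S$. The mean of $f$ conditioned on $A$ is $e^{L-L'}$, and the conditional mean of $f^p$ is at most $e^L\langle f^p\rangle$. The power mean inequality and Equation 10 give

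$$L-L'\le\frac Lp+(p-1)w_t^2\quad(p>1),\qquad L-L'\ge\frac Lp+(p-1)w_t^2\quad(p<0).$$

Taking $p=-\sqrt L/w_t$ yields $L'\le(\sqrt L+w_t)^2$. If $\sqrt L>w_t$, taking $p=\sqrt L/w_t$ yields $L'\ge(\sqrt L-w_t)^2$. Otherwise the inequality $\sqrt{L'}\ge\sqrt L-w_t$ is trivial. □

Applying Theorem 2 to a constant solution, with $\rho=0$ and $t\to\infty$, gives the replacement for Equation 1.

**Corollary 1** *At an equilibrium of an ε-accurate algorithm, Equation 6 holds with $w=\epsilon e^\epsilon\sqrt{\tau/8}$ in place of $w_t$. In particular, with $L=\ln(1/P(A))$,*

$$e^{-2w\sqrt L-w^2}\,P(A)\le P'(A)\le e^{2w\sqrt L}\,P(A).$$

The constant 8 cannot be increased. Consider maximum cut on a graph with no edges, where $\tau=N$, and let the perceived energy be $-\epsilon T$ times the number of positive spins. Under $P'$, the spins are independent with mean $\tanh(\epsilon/2)$. Let $A$ be the event that the average spin is at least $\tanh(\epsilon/2)-N^{-1/3}$. Then $P'(A)\to1$. By Hoeffding's inequality for $P(A)$, the left side of Equation 6 is at least $(1-o(1))\sqrt{N/2}\,\tanh(\epsilon/2)$. Its ratio to $w$ tends to 1 as $N\to\infty$ and then $\epsilon\to0$.

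Letting $p\to1$ in Equation 10 gives $\mathrm{KL}(P'_t)\le w_t^2$. Equation 3 then bounds the error in macroscopic quantities.

**Corollary 2** *Under the hypotheses of Theorem 2, the averages of any function $F$ under $P'_t$ and $P_t$ differ by at most $\Lambda_Fw_t\sqrt{\tau/2}$. At equilibrium they differ by at most $\Lambda_F\tau\epsilon e^\epsilon/4$.*

### 3.4 Maximum Cut at and above the Threshold

Fix $D\ge3$ and $T$. From here on, implied constants may depend on both. Let $d^*(N)$ be the least number such that

$$e^{-d^*(N)\,\delta/T}P(s)\le P'(s)\le e^{d^*(N)\,\delta/T}P(s)$$

holds for every $N$-vertex graph of degree at most $D$, every $\delta>0$, every equilibrium with errors bounded by δ, and every state. If Equation 1 held without detailed balance, we would have $d^*(N)\le2N$.

**Theorem 3** *If $T>T_c$, then $d^*(N)=\Theta(N)$. If $T=T_c$, then $d^*(N)\le N^{O(1)}$.*

**Proof:** The examples in Theorem 1 make $\ln(P'/P)$ range over an interval of length $N\delta/T$, so $d^*(N)\ge N/2$.

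For $T>T_c$, Chen, Liu and Vigoda [5] prove approximate tensorization of entropy:

$$\operatorname{Ent}(g^2)\le C\sum_v\langle\operatorname{Ent}_v(g^2)\rangle.$$

Here $C=C(D,T)$, and $\operatorname{Ent}_v$ is the entropy with all spins except $s_v$ held fixed. On a two-point space, the entropy of $g^2$ is at most half the squared difference of the two values of $g$ [10]. For adjacent states, $P(s)+P(u)\le N(1+e^{D/T})c_{su}$. Hence $\tau=O(N)$.

For $T=T_c$, Chen, Chen, Yin and Zhang [4] prove that the heat-bath algorithm mixes in $N^{O(1)}$ steps. Metropolis move probabilities are at least as large as heat-bath ones. The inverse spectral gap, and therefore τ, is thus $N^{O(1)}$.

Let $\epsilon=\delta/T$. Every state has $\ln(1/P(s))=O(N)$. If $\epsilon\le1$, Corollary 1 gives $|\ln(P'(s)/P(s))|=O(\epsilon(\sqrt{\tau N}+\tau))$, as required.

If $\epsilon>1$, every move is accepted with probability at least $b=e^{-\epsilon-D/T}$. Let $p_i$ be the probability under $P'$ of being at distance $i$ from $s$. The total flows between distances $i-1$ and $i$ are equal at equilibrium, so $p_i\,ib\le p_{i-1}(N-i+1)$. Thus $p_i\le\binom Nib^{-i}P'(s)$, and summing over $i$ gives $P'(s)\ge(1+1/b)^{-N}$. The same bound holds for $P(s)$. Therefore $|\ln(P'(s)/P(s))|\le N\ln(1+1/b)=O(\epsilon N)$. □

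For sets that are not exponentially rare, Corollary 1 gives more. Above $T_c$, a set of probability $N^{-O(1)}$ keeps its probability up to a factor $1+o(1)$ whenever $\delta/T=o(1/\sqrt{N\ln N})$. Equation 1 requires $\delta/T=o(1/N)$ for the same conclusion.

### 3.5 Maximum Cut below the Threshold

Below $T_c$, we build a graph whose likely states form an exponentially long corridor, and use tiny errors to push the algorithm along it. The first ingredient is a gadget whose vertices collectively store one spin.

**Lemma 3** *Let $D\ge3$, and let $0<T<T_c$ be rational. There is $\theta\in(0,1)$ such that for every $\ell$ there is a graph of degree at most $D$, with size polynomial in $\ell$, that has the following property. It contains $2\ell$ vertices of degree at most $D-1$, called ports, of which $\ell$ have sign $\eta_v=1$ and $\ell$ have sign $\eta_v=-1$. The Boltzmann distribution of the port spins is pointwise within a factor 2 of $(Q_{+1}+Q_{-1})/2$, where*

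$$Q_\sigma(s)=\prod_{\text{ports }v}\frac{1+\theta\sigma\eta_vs_v}2.$$

**Proof:** This is Lemma 9 of Cai *et al.* [3], with their Definitions 6 and 7, both edge weights equal to $e^{-1/T}$, no external field, and accuracy $1/4$. Their product measures have marginals $0<q^-<q^+<1$ that do not depend on $\ell$, so it remains only to check that $q^++q^-=1$. By symmetry, the positive ports are as likely to be all $+1$ as all $-1$. Hence $(q^+)^\ell+(q^-)^\ell$ and $(1-q^+)^\ell+(1-q^-)^\ell$ are within a factor 4 for every $\ell$. This forces $q^+=1-q^-$. □

We take $T$ rational only because [3] assumes throughout that its parameters are efficiently approximable.

The second ingredient is a quadratic function with a long path of minima. The formula in its proof is from [12].

**Lemma 4** *For every $j\ge1$, there is a function $H(z)=H_0+\sum_{a<b}H_{ab}z_az_b$ on $\{\pm1\}^m$, with integer coefficients, $m=O(j^2)$ and $W=\sum_{a<b}|H_{ab}|=O(j^2)$, such that the following hold for $Z=\{z:H(z)=0\}$.*

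*(a) $H$ is a sum of nonnegative integer-valued functions, each depending on at most four coordinates.*

*(b) For any $z,z'\in Z$, a path of single-coordinate changes inside $Z$ leads from $z$ to $z'$ or to $-z'$.*

*(c) There is a map φ from $Z$ onto $\{0,\ldots,2^{j+1}-2\}$, with $\phi(-z)=\phi(z)$, that changes by at most one between adjacent points of $Z$.*

**Proof:** We first build Boolean formulas whose solutions form an induced path in the cube, starting from the empty formula on no variables. Suppose that the current path has an endpoint $e$. Add variables $x,x'$ and the clause $\bar x\vee x'$. For each old variable, add the clause $x\vee\bar x'\vee l$, where $l$ is the literal on that variable that is true at $e$. The new solutions are $(e,0,1)$, together with $(v,0,0)$ and $(v,1,1)$ for each old solution $v$. They again form an induced path. After $j$ rounds the path has $2^{j+1}-1$ vertices, and there are $O(j^2)$ clauses.

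Replace each clause $\bar x\vee x'$ by the penalty $x(1-x')$. For each clause $l_1\vee l_2\vee l_3$, introduce new Boolean variables $b_1,b_2,b_3$ and the penalty

$$\sum_{i=1}^3b_i(1-l_i)+(b_1+b_2+b_3-1)(b_1+b_2+b_3-2).$$

This vanishes exactly when the $b_i$ select one or two true literals. For a fixed solution, the permitted selections are connected by single changes. Two adjacent solutions share a true literal in every clause, since no clause mentions a variable twice. The zero set of the total penalty is therefore connected. Add one further variable $x_*$, with penalty $x_*$.

Now substitute $(1+z_0z_x)/2$ for each Boolean variable $x$, where $z_0$ is a common extra coordinate, and multiply by 4. The result has the stated form and satisfies (a) and (b). Let φ be the position on the path of the encoded solution. Flipping $z_0$ alone turns $x_*$ into 1 and so leaves $Z$. Every other flip changes one Boolean variable, which proves (c). □

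**Theorem 4** *Let $D\ge3$, and let $0<T<T_c$ be rational. There is $c>0$ such that, for all large $N$, there are an $N$-vertex graph of degree at most $D$, deterministic errors $\xi_{su}$ with $|\xi_{su}|\le\exp(-N^c)$, and a set of states $A$, for which the equilibrium satisfies*

$$P(A)=1-o(1),\qquad P'(A)\le\exp(-N^c).$$

*In particular, $d^*(N)\ge\exp(N^c)$ for large $N$.*

**Proof:** We construct the graph from a large integer $j$, identify its likely states, define the errors, and then compare $P'$ with $P$.

*The graph.* Take $H$ from Lemma 4. Let $R=2j^8+1$ and $\ell=(W+1)R$, and let $n$ be the size of the gadget in Lemma 3. Let $k$ be the least odd integer with $k\ge(\ell+1)n$. For each of the $m$ coordinates of $H$, take a *block* of $k$ copies of the gadget. In each gadget, reserve $R$ positive ports as *readout* ports.

By [17], there is an $R$-regular bipartite multigraph on $k+k$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt R$. Between blocks $a<b$, place $|H_{ab}|$ copies of it, with the gadgets as its vertices. Realize each of its edges by a *link*. This is a graph edge joining unused, unreserved ports $v,v'$ of the two gadgets, chosen so that $\eta_v\eta_{v'}$ is the sign of $H_{ab}$. Each gadget needs at most $WR$ such ports, so there are enough.

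The resulting graph is simple, has degree at most $D$, and has $N=kmn\le j^{O(1)}$ vertices. We use three scales,

$$U=kR,\qquad\Gamma=U/j,\qquad B=U/j^2.$$

Both $km$ and $k\ln N$ are $o(B)$, and $Wk\sqrt R=O(B)$.

*Phases.* The distribution $P$ is proportional to the product of the Boltzmann distributions of the gadgets and of a factor $1-\vartheta s_vs_{v'}$ for each link, where $\vartheta=\tanh(1/(2T))$. Give each gadget γ a *phase* $\sigma_\gamma=\pm1$. In this product, replace the distribution of the ports of γ by $Q_{\sigma_\gamma}$, keeping the conditional distribution of its other spins given the ports. Normalizing gives a joint distribution of $(\sigma,s)$. By Lemma 3, its marginal $\tilde P$ on states is within a factor $4^{km}$ of $P$.

Let π be the marginal on phases. Summing over the spins turns each link factor into $1-\vartheta\theta^2\eta_v\eta_{v'}\sigma_\gamma\sigma_{\gamma'}$. This is proportional to $\exp(-J\eta_v\eta_{v'}\sigma_\gamma\sigma_{\gamma'})$, where $\tanh J=\vartheta\theta^2$. Let $y_a(\sigma)$ be the average phase in block $a$. By the eigenvalue bound, the sum of $\sigma_\gamma\sigma_{\gamma'}$ over one copy of the multigraph is within $2k\sqrt R$ of $Uy_ay_b$.

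Extend $H$ to $[-1,1]^m$ by its formula. Then $H(y)$ is the mean of $H$ over independent signs with means $y_a$, so it is nonnegative. There are $2^{km}$ phase vectors, and $H(y(\sigma))=0$ for some of them. Hence, uniformly in σ,

$$\pi(\sigma)=\exp\big(-JU\,H(y(\sigma))+O(B)\big). \tag{11}$$

Given σ, the linked pairs of ports and the unlinked ports are all independent. The distribution of each depends only on the phases of the gadgets that contain it. Given the ports, the interiors of the gadgets are independent. Use one independent random seed for each link, each unlinked port and each interior to generate states $X(\sigma)$ with these conditional distributions, for all σ simultaneously. Changing one phase affects only that gadget and those linked to it, so it changes $X(\sigma)$ in at most $k$ vertices. By Equation 11,

$$\Pr[X(\sigma)=s]\le\frac{\tilde P(s)}{\pi(\sigma)}\le e^{JU H(y(\sigma))+O(B)}P(s). \tag{12}$$

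*Valid states.* Let $z_a(s)$ be the majority of the $U$ readout spins in block $a$. Call $s$ *valid* if $z(s)\in Z$, and let $\mathcal I$ be the set of invalid states. In $X(\sigma)$, the readout spins of block $a$ are independent, and their sum has mean $\theta Uy_a$. By Hoeffding's inequality, except with probability $2me^{-\theta^2U/8}$,

$$z_a(X(\sigma))\,y_a(\sigma)\ge-\tfrac12\qquad\text{for every }a. \tag{13}$$

Under Equation 13, independent signs with means $y_a$ agree with $z(X(\sigma))$ on any four given coordinates with probability at least $4^{-4}$. If $X(\sigma)$ is also invalid, Lemma 4(a) then gives $H(y(\sigma))\ge1/256$. Consequently, for a constant $\kappa>0$ and large $j$,

$$P(\mathcal I)\le4^{km}\big(2me^{-\theta^2U/8}+e^{-JU/256+O(B)}\big)\le e^{-\kappa U}. \tag{14}$$

*The errors.* Let $M=\lfloor(2^j-1)/j\rfloor$. The $j$ open intervals of radius $M$ centered at $M,3M,\ldots,(2j-1)M$ are disjoint. Choose one, with center $\phi^*$, such that the valid states with $\phi(z(s))$ in that interval have probability at most $1/j$ under $P$. Define

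$$g(s)=\max\big(0,\;M-|\phi(z(s))-\phi^*|\big)$$

on valid states, and $g=0$ on $\mathcal I$. Thus $P(g=0)\ge1-1/j$.

Put $\epsilon=\Gamma/M$. On a move between valid states, let $\xi_{su}=-\epsilon T\,(g(u)-g(s))$. On all other moves, let $\xi_{su}=0$. A move changes at most one coordinate of $z(s)$, so Lemma 4(c) gives

$$|\xi_{su}|\le\epsilon T\le j^{O(1)}2^{-j}.$$

*The equilibrium is locally close to a tilt of $P$.* Put $\mu=Pe^{\epsilon g}$, so that $P\le\mu\le e^\Gamma P$, and let $h=\ln(P'/\mu)$. We use a discrete form of the classical logarithmic Caccioppoli estimate. At equilibrium the mean of $e^{-h}$ does not change, which says that

$$\sum_{s,u}\mu(s)K'_{su}\big(e^{h(s)-h(u)}-1\big)=0.$$

For adjacent valid states, $\mu(s)K'_{su}=\min(\mu(s),\mu(u))/N$. The two terms of such a pair can be combined using $e^z+e^{-z}-2\ge z^2$. Every other term is at least $-e^\Gamma c_{su}$, and these flows total at most $2P(\mathcal I)$. Therefore

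$$\sum_{\{s,u\}\text{ adjacent, valid}}\min(P(s),P(u))\,(h(s)-h(u))^2\le2Ne^\Gamma P(\mathcal I). \tag{15}$$

Call a state a *defect* if it is invalid, or if it belongs to an adjacent valid pair across which $h$ changes by more than $e^{-B}$. Call a state *rough* if it is within distance $k$ of a defect. One move changes $P$ by a factor of at most $e^{D/T}$, and a ball of radius $k$ has at most $(N+1)^k$ states. Equations 14 and 15 give

$$P(\text{rough})\le(N+1)^ke^{kD/T}\big(1+4Ne^{D/T+2B+\Gamma}\big)P(\mathcal I)\le e^{-\kappa U+O(\Gamma)}. \tag{16}$$

*Following the corridor.* Call σ *low* if $H(y(\sigma))\le1/j$. Choose $z^*\in Z$ with $\phi(z^*)=\phi^*$, and let $\sigma^*$ be the phase vector with $y(\sigma^*)=z^*$.

Every low σ is joined to $\sigma^*$ or $-\sigma^*$ by single phase changes through low vectors. Indeed, $H$ is affine in each $y_a$, so the blocks can be made unanimous, one after another, without ever increasing $H$. The resulting corner has $H<1$ and hence lies in $Z$. From there we follow Lemma 4(b), noting that $H$ vanishes on the segment between adjacent points of $Z$. After loops are removed, the path has fewer than $2^{km}$ steps.

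Consider the following three events.

1. No $X(\sigma)$ with σ low is rough. By Equations 12 and 16 and a union bound, this fails with probability at most $e^{-\kappa U+O(\Gamma)}$.
2. Both $X(\sigma^*)$ and $X(-\sigma^*)$ satisfy Equation 13. This fails with probability at most $4me^{-\theta^2U/8}$. When it holds, their readouts are $z^*$ and $-z^*$, so $\epsilon g=\Gamma$ at both states.
3. At both of these states, $P'/P\le e^{\Gamma/2}$. By Markov's inequality under $P$ and Equation 12, this fails with probability at most $e^{-\Gamma/2+O(B)}$.

When all three hold, $h(X(\pm\sigma^*))\le-\Gamma/2$. Moreover, each step of a path of low vectors changes $h(X(\sigma))$ by at most $ke^{-B}$, because a shortest path between the two states meets no defect. For large $j$ we have $2^{km}ke^{-B}\le1$, so $h(X(\sigma))\le1-\Gamma/2$ for every low σ.

By Equation 11, the vectors that are not low have total probability at most $e^{-J\Gamma+O(B)}$. Hence $\tilde P(h>1-\Gamma/2)\le e^{-\Omega(\Gamma)}$. Since $km=o(\Gamma)$, the same holds for $P$. The set

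$$A=\{s: g(s)=0,\ h(s)\le1-\Gamma/2\}$$

therefore has $P(A)=1-o(1)$. On this set $P'=Pe^h$, so $P'(A)\le e^{1-\Gamma/2}$.

*General $N$.* Fix $C$ such that the construction has at most $j^C$ vertices for large $j$. Given $N$, take $j=\lfloor N^{1/C}\rfloor$ and add isolated vertices, whose moves incur no error. Their spins are independent and uniform under both $P$ and $P'$. Since $\Gamma\ge j^7$, the stated bounds hold for any $c<1/C$. Some $s\in A$ has $\ln(P(s)/P'(s))\ge N^c-1$, which gives the bound on $d^*(N)$. □

### 3.6 Discussion

In Theorem 2, accuracy and speed enter through the sum $\epsilon+\rho\tau\Lambda_E$. Within this bound, and for small ε, synchronizing until ε is far below $\rho\tau\Lambda_E$ gains little, because the lag caused by cooling is then the larger term. The initial term disappears if the run starts from a uniformly random state at $\beta=0$.

The results have three limitations. First, Theorem 2 is useful only while τ is of moderate size and ε is not large. Theorem 4 shows that no bound polynomial in the diameter can take its place at low temperature, but particular problems with large τ may still tolerate error well.

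Second, the errors in Theorem 4 are chosen adversarially. They obey the size bound assumed in Equation 1, but we do not claim that a particular multiprocessor would produce them. We have also not tried to optimize the exponent $c$. The bound in [20] gives $d^*(N)=O(2^N)$.

Third, the threshold is proved for maximum cut. Theorems 1 and 2 apply to the balanced partitioning cost used as the example in [11], but we have not located a threshold for that cost.

## 4 Conclusion

We have bounded the effect of cost errors on the probability of every set of states without assuming that the perturbed algorithm satisfies detailed balance. The bound depends on the log-Sobolev time of the error-free algorithm, and its leading constant at equilibrium is optimal. In the Poisson-clock model, it also covers finite runs with cooling and history-dependent errors.

For maximum cut on graphs of bounded degree, these results show where a bound of the form proposed by Durand and White is valid without detailed balance. It holds, up to a constant in the exponent, above the tree uniqueness threshold. At every rational temperature below the threshold, errors smaller than any inverse polynomial can displace almost all of the equilibrium probability on suitable graphs.

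## References

[1] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

[2] V. I. Bogachev, E. D. Kosov, and A. V. Shaposhnikov. Regularity of solutions to Kolmogorov equations with perturbed drifts. *Potential Analysis*, 58, 2023.

[3] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 82, 2016. Numbering as in arXiv:1311.4451.

[4] X. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413, 2024.

[5] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In *Symposium on Theory of Computing*, 2021. arXiv:2011.02075.

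[6] S. Chewi, M. A. Erdogdu, M. Li, R. Shen, and M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. In *Conference on Learning Theory*, 2022.

[7] A. Cornelissen, S. Apers, and S. Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217, 2026.

[8] C. Daskalakis, N. Dikkala, and S. Jayanti. HOGWILD!-Gibbs can be PanAccurate. In *Advances in Neural Information Processing Systems*, 2018.

[9] C. De Sa, K. Olukotun, and C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. In *International Conference on Machine Learning*, 2016.

[10] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

[11] M. D. Durand and S. R. White. Trading accuracy for speed in parallel simulated annealing with simultaneous moves. *Parallel Computing*, 26, 2000. Numbering as in the manuscript of May 7, 1999.

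[12] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 38, 2009.

[13] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

[14] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, 115, 1988.

[15] N. Lin, A. Smith, and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

[16] C. Maes and K. Netočný. Heat bounds and the blowtorch theorem. *Annales Henri Poincaré*, 14, 2013.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47, 2018.

[18] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

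[19] J. Negrea and J. S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

[20] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65, 1993.

[21] J. A. Owen and J. M. Horowitz. Size limits the sensitivity of kinetic schemes. *Nature Communications*, 14:1280, 2023.

[22] A. Sly. Computational transition at the uniqueness threshold. In *Symposium on Foundations of Computer Science*, 2010.

[23] E. Thiede, B. Van Koten, and J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431, 2014.

[24] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *Advances in Neural Information Processing Systems*, 2019.
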